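# Distributed Nesterov-like Rates Beyond Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nesterov's $O(1/\sqrt\epsilon)$ complexity depends on the geometry of the problem. If smoothness and the size of the constraint set are measured in an $\ell_p$ norm with $p>2$, high-dimensional problems require about $\epsilon^{-p/(p+2)}$ gradient evaluations, which is $1/\epsilon$ for a box. We show that this obstruction does not apply to communication. We consider $N$ nodes that minimize the average of private smooth convex costs over a common compact convex set, a problem for which Jakovetić, Moura and Xavier proved an $O(1/\epsilon)$ bound in the Euclidean norm. For every $p\in[2,\infty]$, our algorithm gives each node a feasible $\epsilon$-solution after $O(1/\sqrt\epsilon)$ communication rounds and $O(\epsilon^{-p/(p+2)})$ gradient evaluations per node. The dimension $d$ enters only through a factor $\min\{p,\log d\}$ in the number of rounds, and the gradient count does not depend on the network. Both exponents are optimal for deterministic methods. Up to a factor $\log^2 d$, the same number of rounds suffices in every symmetric norm and every unitarily invariant matrix norm. The algorithm solves a penalized problem by placing on each link a Bellman function from martingale theory, which regularizes the primal and dual variables jointly.**

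## I. INTRODUCTION

Nesterov's method minimizes an $L$-smooth convex function over a set of radius $R$ with $O(\sqrt{LR^2/\epsilon})$ gradients, when $L$ and $R$ are Euclidean [2]. For a box in $\mathbb R^d$, the product $LR^2$ can be $d$ times smaller in the $\ell_\infty$ norm, but changing the norm worsens the exponent. In $\ell_p$ with $p\ge2$, the complexity is $O((LR^2/\epsilon)^{p/(p+2)})$ [3], and this is essentially unimprovable in high dimension [4].

We study the distributed problem, in which node $i$ of a network knows only $f_i$, and all nodes seek a minimizer of $f=\frac1N\sum_i f_i$ over a common set $\mathcal Y$. Jakovetić, Moura and Xavier [1] apply Nesterov's method to a penalized reformulation, which they call the clone problem. For costs that are $L$-smooth and $G$-Lipschitz in the Euclidean norm, their Theorem 1 gives accuracy $\epsilon$ at every node after
$$O\Big(N\sqrt{\lambda_{\max}}\,GR/\epsilon+\sqrt{LR^2/\epsilon}\Big)$$
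iterations. Here $\lambda_{\max}$ is the largest Laplacian eigenvalue, and we have rescaled their result to the averaged cost.

Later work brought the Euclidean rate to order $1/\sqrt\epsilon$, in some cases up to small additional factors. See [5]–[7] for unconstrained problems, [8], [9] for composite problems, and [10] for stochastic gradients. On a box, these guarantees can lose a factor $\sqrt d$. One can avoid that factor by running the method of [3] over a spanning tree, which takes
$$O\big(\mathrm{Diam}\cdot(LR^2/\epsilon)^{p/(p+2)}\big)$$
rounds on a network of diameter $\mathrm{Diam}$. We know of no earlier bound for general $\ell_p$-smooth costs that has a smaller exponent without a polynomial dependence on $d$.

In this paper we reduce the number of rounds to
$$O\big(\min\{p,\ln 2d\}\cdot\mathrm{Diam}\cdot\sqrt{LR^2/\epsilon}\big),\qquad 2\le p\le\infty,$$
while each node evaluates only $O((LR^2/\epsilon)^{p/(p+2)})$ gradients. Each message consists of at most two vectors. The gain is polynomial for every $p>2$, and it is quadratic for the $\ell_\infty$ and spectral norms. The general theorem holds in any norm, with a factor bounded by the unconditional martingale difference (UMD) constant of that norm. We also prove a lower bound with the same dependence on $\mathrm{Diam}$ and $LR^2/\epsilon$. The price is a heavier local step: the projection in [1] is replaced by an auxiliary convex program, which requires no further access to $f_i$.

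Several earlier works bear on ours. Distributed dual averaging [11] and the sliding methods of [12], [13] allow general norms. They need a strongly convex prox-function, and their round bounds are of order $1/\epsilon$ or larger. From [12], [13] we take the idea of running gradient steps and communication at different frequencies. The closest idea to ours is Sherman's area convexity [14] (see also [15]), in which a joint primal-dual regularizer overcomes the $\ell_\infty$ barrier for explicitly given bilinear games.

The regularizers we use come from analysis. Kalton, Konyagin and Veselý [16] characterized their existence through the UMD property, and the explicit one for $\ell_p$ is a version of the Nazarov–Treil function [17]. Related functions appear in online learning [18]. Our link update extends Spingarn's method [19], and our linear correction of the costs is of the kind used in [20]. Our contribution is the algorithm that combines these tools, and the resulting complexity bounds.

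Section II gives the model and the algorithm. Section III proves the upper and lower bounds, Section IV works out an example, and Section V concludes.

We write $\|\cdot\|$ for a fixed norm on $\mathbb R^d$, $\|\cdot\|_*$ for its dual, and $\langle\cdot,\cdot\rangle$ for the standard pairing. The conjugate and the subdifferential of a convex function $\varphi$ are $\varphi^*$ and $\partial\varphi$. A norm is symmetric if it is invariant under permutations and sign changes of the coordinates. For matrix norms, $d$ is the number of entries. Constants in $O(\cdot)$ are absolute. We put $\bar p=\min\{p,\ln 2d\}$, and for $p=\infty$ we read $2/p=0$ and $p/(p+2)=1$.

## II. DISTRIBUTED ALGORITHM FOR A GENERAL NORM

### A. Optimization and network models

**Optimization model.** The $N\ge2$ nodes solve
$$\text{minimize } f(x):=\frac1N\sum_{i=1}^N f_i(x)\quad\text{subject to } x\in\mathcal Y. \tag{1}$$

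**Assumption 1**

(a) Each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$ for all $x,y$.

(b) The set $\mathcal Y$ is compact and convex. After a translation, $0\in\mathcal Y$, and $R:=\max_{x\in\mathcal Y}\|x\|>0$.

We fix a solution $x^\star$ and put $f^\star=f(x^\star)$.

The gradient steps use an exponent $p\in[2,\infty]$ and a differentiable convex function $\omega$, with Bregman distance $D(x,u)=\omega(x)-\omega(u)-\langle\nabla\omega(u),x-u\rangle$. For $p<\infty$ we require a number $R_\omega$ such that
$$D(x,u)\ge\|x-u\|^p,\qquad D(x,0)\le R_\omega^p\qquad(x,u\in\mathcal Y). \tag{2}$$
For $p=\infty$ we take $\omega=0$ and $R_\omega=2R$. This second choice is available in every norm.

For the $\ell_p$ and Schatten-$p$ norms with $2\le p<\infty$, condition (2) holds with $\omega=2^p\|\cdot\|^p$ and $R_\omega=2R$. To see this, take the Clarkson–McCarthy inequality [21]
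$$\Big\|\frac{x+u}2\Big\|^p+\Big\|\frac{x-u}2\Big\|^p\le\frac{\|x\|^p+\|u\|^p}2$$
and bound its first term below by the tangent of $\|\cdot\|^p$ at $u$.

The link updates use a different function.

**Definition 1** A *potential with constant $\beta$* is a function $U:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ of superlinear growth such that:

- both $U(x,\lambda)+\langle\lambda,x\rangle$ and $U(x,\lambda)-\langle\lambda,x\rangle$ are jointly convex;
- $U(x,\lambda)\le\beta(1+\|\lambda\|_*^2)$ whenever $\|x\|\le1$.

In particular, $U$ is convex. Section II-C constructs a potential for every norm.

**Communication model.** The nodes communicate over a graph $\mathcal G=(\mathcal V,E)$.

**Assumption 2** The graph $\mathcal G$ is fixed, undirected and connected.

In one *round*, a node may send two vectors of $\mathbb R^d$ to each neighbor. Using a breadth-first spanning tree, all nodes can learn a network-wide average in $2\,\mathrm{Diam}$ rounds.

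We fix weights $c_e\ge0$ with $\sum_e c_e=1$, and a number $\kappa$ such that, for all $x_1,\dots,x_N$ with mean $\bar x$,
$$\frac1N\sum_i\|x_i-\bar x\|^2\le\kappa^2\sum_{e=\{i,j\}}c_e\|x_i-x_j\|^2. \tag{3}$$

In every norm one can take $\kappa=2\,\mathrm{Diam}$. Let $o$ be the root of the tree, and let $n_e$ count the nodes whose tree path to $o$ uses $e$. By the triangle and Cauchy–Schwarz inequalities, the left side of (3) is at most
$$\frac4N\sum_i\|x_i-x_o\|^2\le\frac{4\,\mathrm{Diam}}N\sum_{e=\{i,j\}} n_e\|x_i-x_j\|^2 .$$
Since $\sum_e n_e\le N\,\mathrm{Diam}$, weights proportional to $n_e$ give the claim.

Below, sums over edges omit those of weight zero. We orient each edge $e=(i,j)$ and put $\sigma_{ie}=1$, $\sigma_{je}=-1$.

### B. The algorithm

The algorithm runs in stages. A stage takes a common point $\hat x\in\mathcal Y$, a penalty $\rho>0$, a number $n$ of gradient steps and a number $K$ of rounds. The nodes first compute the average $\nabla f(\hat x)$ and form the corrected costs
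$$h_i(x)=f_i(x)-\langle\nabla f_i(\hat x)-\nabla f(\hat x),x\rangle. \tag{4}$$
These satisfy Assumption 1(a), and their average is $f$.

Put $A_k=k(k+1)/2$ and $\theta_k=2/(k+1)$. Let $\gamma=LR_\omega^{2-p}n^{1-2/p}$, with $\gamma=0$ if $p=\infty$. Edge $e$ uses the rescaled potential
$$U_e(x,\lambda)=R\,\Gamma_e\,U\Big(\frac xR,\frac\lambda{\Gamma_e}\Big),\qquad \Gamma_e=\frac{8\beta R\rho Nc_e}{K}. \tag{5}$$
The functions $U_e(x,\lambda)\pm\langle\lambda,x\rangle$ are still convex.

To interleave gradient steps and rounds, we partition a virtual time interval $(0,1]$ in two ways:
$$I_k=\Big(\frac{A_{k-1}}{A_n},\frac{A_k}{A_n}\Big],\ \ 1\le k\le n;\qquad J_l=\Big(\frac{l-1}K,\frac lK\Big],\ \ 1\le l\le K.$$
Node $i$ starts from $x_i(0)=u_i(0)=0$. Both ends of edge $e$ store a state $s_e\in\mathbb R^{2d}$, initially zero. The following operations are performed in order of virtual time.

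**1) Gradient.** At the start of $I_k$, node $i$ computes
$$y_i(k)=(1-\theta_k)x_i(k-1)+\theta_ku_i(k-1),\qquad g_i(k)=\nabla h_i(y_i(k)).$$
It sets $\varphi_i(x)=\langle g_i(k),x\rangle+\frac\gamma kD(x,u_i(k-1))$ on $\mathcal Y$, and $\varphi_i=+\infty$ elsewhere.

**2) Link point.** At the start of $J_l$, both ends of $e$ compute the same maximizer $(\xi_e,\lambda_e)$ of $\langle s_e,\cdot\rangle-U_e$. Thus $s_e\in\partial U_e(\xi_e,\lambda_e)$.

**3) Local step.** On each nonempty $I_k\cap J_l$, node $i$ minimizes, over $u$ and $(\mu_e)_{e\ni i}$, the convex function
$$\varphi_i(u)+\varphi_i^*\Big(-\sum_{e\ni i}\sigma_{ie}\mu_e\Big)+\sum_{e\ni i}\Big[\sigma_{ie}\langle\mu_e,\xi_e\rangle+\sigma_{ie}\langle\lambda_e,u\rangle+U_e(u,\mu_e)-\langle s_e,(u,\mu_e)\rangle\Big]. \tag{6}$$
A minimizer exists because $\mathcal Y$ is compact and $U_e$ is superlinear. All terms but the first are finite everywhere, so the subdifferential sum rule applies. It provides a point $v\in\mathcal Y$ and vectors $\alpha_e$ such that
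$$s'_e:=s_e+\big(\alpha_e,\ \sigma_{ie}(v-\xi_e)\big)\in\partial U_e(u,\mu_e), \tag{7}$$
$$-\sum_{e\ni i}\sigma_{ie}\mu_e\in\partial\varphi_i(v),\qquad-\sum_{e\ni i}(\alpha_e+\sigma_{ie}\lambda_e)\in\partial\varphi_i(u). \tag{8}$$
The node records $u_i^t=u$, $v_i^t=v$ and $s_{ie}^t=s'_e$ for $t\in I_k\cap J_l$.

**4) Communication.** At the end of $J_l$, the ends of $e=(i,j)$ exchange the means of $s_{ie}^t$ and $s_{je}^t$ over $J_l$. They replace $s_e$ by the average of these two means.

**5) Momentum.** At the end of $I_k$, node $i$ lets $v_i(k)$ be the mean of $v_i^t$ over $I_k$, and sets
$$x_i(k)=(1-\theta_k)x_i(k-1)+\theta_kv_i(k),\qquad u_i(k)\in\arg\min_{u\in\mathcal Y}\int_{I_k}D(u,u_i^t)\,dt.$$

The stage ends by computing $\hat x^+=\frac1N\sum_ix_i(n)\in\mathcal Y$ at all nodes. It uses at most $K+4\,\mathrm{Diam}$ rounds. Each node evaluates $n+1$ gradients, all at feasible points, and solves fewer than $n+K$ programs (6). As is usual for prox steps, we assume that the auxiliary programs are solved exactly.

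### C. Derivation of the algorithm

In a general norm, the clone function of [1] becomes
$$\Psi_\rho(x_1,\dots,x_N)=\frac1N\sum_ih_i(x_i)+\rho\sum_{e=(i,j)}c_e\|x_i-x_j\|^2. \tag{9}$$
Treating the penalty as a generic smooth function would give the slow rate of [3]. We treat it through link multipliers instead.

A primal-dual analysis must then absorb cross terms $\langle\lambda'-\lambda,x'-x\rangle$. The usual approach bounds them by a sum of squares, which calls for a strongly convex regularizer in $x$. However, a function that is $1$-strongly convex in $\ell_\infty$ varies by at least $d/2$ on $[-1,1]^d$.

A potential controls the cross term directly. Let $z=(x,\lambda)$, $z'=(x',\lambda')$ and $s\in\partial U_e(z)$. The subgradient inequalities for the two convex functions $U_e\pm\langle\lambda,x\rangle$ give
$$U_e(z')-U_e(z)-\langle s,z'-z\rangle\ge|\langle\lambda'-\lambda,x'-x\rangle|. \tag{10}$$
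Step (6) is designed so that (10) is the only curvature needed on the links. For the Euclidean norm, $U=\frac12(\|x\|^2+\|\lambda\|^2)$ is a potential with $\beta=1/2$.

For a general norm, let $\mathfrak m\ge1$ be the least constant such that
$$\mathbb E\Big\|\sum_{k=1}^r\varepsilon_k(X_k-X_{k-1})\Big\|^2\le\mathfrak m^2\,\mathbb E\|X_r\|^2 \tag{11}$$
for all finite dyadic martingales $(X_k)$ and predictable signs $(\varepsilon_k)$. Up to an absolute factor, $\mathfrak m$ is the UMD constant. It is finite in finite dimension, and it is the same for a norm and its dual [22, Sec. 4.2]. By [23], it is $O(p)$ for the Schatten-$p$ norm with $2\le p<\infty$, and $O(\ln2d)$ for the trace norm. Hence it is also $O(\ln 2d)$ for the spectral, $\ell_1$ and $\ell_\infty$ norms.

The next lemma adapts the constructions of [16], [17].

**Lemma 1**

(a) The $\ell_p$ norm, $2\le p\le\infty$, has an explicit, coordinate-separable potential with $\beta=O(\bar p)$.

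(b) Every norm has a potential with $\beta=\mathfrak m$.

(c) For the Schatten-$p$ norm, $2\le p\le\infty$, we have $\mathfrak m=O(\bar p)$. For every symmetric or unitarily invariant norm, $\mathfrak m=O(\ln^22d)$.

*Proof:* (a) Let $p<\infty$ and $q=p/(p-1)$. For scalars $x,\lambda$, define
$$b(x,\lambda)=6(p-1)|\lambda|^q+\begin{cases}x^2|\lambda|^{2-q},&|x|^p\le|\lambda|^q,\\[2pt] \frac2p|x|^p+\big(1-\frac2p\big)|\lambda|^q,&|x|^p\ge|\lambda|^q.\end{cases}$$
Values and first derivatives agree on the common boundary, and $b$ is $C^1$.

For $\lambda\ne0$, put $\tau=|\lambda|^{2-q}$, and consider second derivatives in a direction $(a,c)$. The first term of $b$ contributes at least $6c^2/\tau$. In the first region $|x|\le|\lambda|^{q-1}$, so the other term contributes at least
$$2\tau a^2-4|ac|-c^2/\tau\ge\tau a^2-5c^2/\tau .$$
In the second region $|x|^{p-2}\ge\tau$, so it contributes at least $\tau a^2$. In both cases the total is at least $\tau a^2+c^2/\tau\ge2|ac|$.

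Therefore $b\pm x\lambda$ is convex on every line that meets the boundary and the axis $\lambda=0$ in finitely many points. By continuity it is convex on all lines. Young's inequality and inspection of the two regions give
$$\tfrac2p|x|^p+|\lambda|^q\le b(x,\lambda)\le|x|^p+6p|\lambda|^q .$$
Since $q\le2$, the sum $U$ of $b$ over the coordinates is a potential with $\beta=7p$.

If $p>r:=\max\{2,\ln d\}$, then $\|x\|_r\le3\|x\|_p$, and the dual norm of $\ell_r$ is at most that of $\ell_p$. So if $U$ is the potential for $\ell_r$, then $U(x/3,3\lambda)$ is a potential for $\ell_p$ with $\beta=O(r)$.

(b) For $z=(x,\lambda)$, write $Q(z)=\langle\lambda,x\rangle$ and $|z|^2=\|x\|^2+\|\lambda\|_*^2$. Define
$$B(z)=\inf\ \mathbb E\Big[\frac{\mathfrak m}2|Z_r|^2-\sum_{k=1}^r|Q(Z_k-Z_{k-1})|\Big],$$
where the infimum is over finite dyadic martingales $Z_k=(X_k,\Lambda_k)$ with $Z_0=z$.

Since $Q$ is even, the sign $\varepsilon_k$ of $Q(Z_k-Z_{k-1})$ is predictable. By orthogonality of martingale differences and (11),
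$$\mathbb E\sum_k|Q(Z_k-Z_{k-1})|=\mathbb E\Big\langle\Lambda_r,\sum_k\varepsilon_k(X_k-X_{k-1})\Big\rangle\le\frac{\mathfrak m}2\mathbb E|Z_r|^2 .$$
Thus $B\ge0$. The constant martingale gives $B(z)\le\frac{\mathfrak m}2|z|^2$.

Joining martingales that start at $z+\delta$ and $z-\delta$ by an initial coin toss gives
$$B(z)\le\tfrac12\big(B(z+\delta)+B(z-\delta)\big)-|Q(\delta)| .$$
Since $\frac12(Q(z+\delta)+Q(z-\delta))=Q(z)+Q(\delta)$, both $B+Q$ and $B-Q$ are midpoint convex. They are locally bounded, hence convex. Take $U(z)=B(z)+\frac12|z|^2$.

(c) For $p\ge\ln2d$, the Schatten-$p$ norm is within a factor $3$ of the spectral norm. The first claim therefore follows from the bounds quoted above.

For a symmetric norm, let $T_k(x)$ be the sum of the $k$ largest moduli of the coordinates. Then
$$T_k(x)=\min\{\|x'\|_1+k\|x''\|_\infty:x=x'+x''\}.$$
For fixed signs, the transform in (11) is linear in $X_r$. Splitting $X_r$ pointwise shows that the norm $T_k$ has constant $O(\ln2d)$.

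Let $H=\lfloor\log_2d\rfloor+1$. For $0\le j<H$, put $M_j(x)=2^{-j}T_{2^j}(x)\|\mathbf 1_{2^j}\|$, where $\mathbf 1_k$ has $k$ ones and zeros elsewhere. Then
$$\max_jM_j(x)\le\|x\|\le\sum_jM_j(x).$$
The first inequality follows by keeping the $2^j$ largest moduli and averaging over their permutations. The second follows by cutting the sorted coordinates into the blocks $[2^j,2^{j+1})$.

The norm $(\sum_jM_j^2)^{1/2}$ thus lies between $H^{-1/2}\|\cdot\|$ and $H^{1/2}\|\cdot\|$. Summing (11) over $j$ shows that it has constant $O(\ln2d)$. Hence $\mathfrak m=O(H\ln2d)$. For a unitarily invariant norm, apply the same argument to singular values, with the trace and spectral norms in place of $\ell_1$ and $\ell_\infty$. ∎

## III. CONVERGENCE ANALYSIS

**Theorem 1** Let Assumptions 1 and 2 hold, let $p$, $R_\omega$, $\beta$ and $\kappa$ be as in Section II-A, and set $\rho=8\kappa^2L$.

(a) For all $\hat x\in\mathcal Y$ and $n,K\ge1$, one stage gives
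$$f(\hat x^+)-f^\star\le\frac{f(\hat x)-f^\star}7+\frac{147\,\beta^2\kappa^2LR^2}{K^2}+\frac{5LR_\omega^2}{n^{1+2/p}}. \tag{12}$$

(b) Let $0<\epsilon<LR^2$ and $S=\lceil\log_2(LR^2/\epsilon)\rceil$. Start from a common point $\hat x_0\in\arg\min_{x\in\mathcal Y}\langle\nabla f(0),x\rangle$. For $j=0,\dots,S-1$, obtain $\hat x_{j+1}$ from $\hat x_j$ by a stage with
$$K_j=\big\lceil32\beta\kappa\,2^{j/2}\big\rceil,\qquad n_j=\big\lceil(2^{j+5}R_\omega^2/R^2)^{p/(p+2)}\big\rceil .$$
Then every node holds $\hat x_S\in\mathcal Y$ with $f(\hat x_S)-f^\star\le\epsilon$. The total cost is at most
$$110\,\beta\kappa\sqrt{LR^2/\epsilon}+7S\,\mathrm{Diam}\quad\text{rounds}$$
and
$$110\,(LR_\omega^2/\epsilon)^{p/(p+2)}+3S\quad\text{gradients per node.}$$

The communication term in (12) decays as $1/K^2$ for every $p$. Lemma 1 and the choice $\kappa=2\,\mathrm{Diam}$ give the following bounds, with $L$ and $R$ measured in the stated norm.

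| Norm | Rounds | Gradients per node |
|---|---|---|
| $\ell_p$ or Schatten-$p$, $2\le p\le\infty$ | $O(\bar p\,\mathrm{Diam}\sqrt{LR^2/\epsilon})$ | $O((LR^2/\epsilon)^{p/(p+2)})$ |
| Any symmetric or unitarily invariant norm | $O(\ln^2(2d)\,\mathrm{Diam}\sqrt{LR^2/\epsilon})$ | $O(LR^2/\epsilon)$ |

If an iteration allows one gradient and one exchange, as in [1], the number of iterations is at most the sum of the two counts. For $p>2$, the network then appears only in the term of lower order in $1/\epsilon$.

*Proof of Theorem 1:* For (a), we derive an inequality for one local step, integrate it to bound the clone function, and then pass to the true error.

**One local step.** Fix arbitrary vectors $\lambda_e^\circ$, put $z_e^\circ=(x^\star,\lambda_e^\circ)$, and define
$$P_e(s)=U_e(z_e^\circ)+U_e^*(s)-\langle s,z_e^\circ\rangle .$$
This function is convex and nonnegative. Since $U_e\ge0$ and $\|x^\star\|\le R$,
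$$P_e(0)\le U_e(z_e^\circ)\le\beta R\big(\Gamma_e+\|\lambda_e^\circ\|_*^2/\Gamma_e\big). \tag{13}$$

Consider the local step of node $i$ at a time $t\in I_k$. Write $\sigma_e=\sigma_{ie}$, $z_e=(\xi_e,\lambda_e)$ and $z'_e=(u,\mu_e)$. Recall that $U_e^*(s)=\langle s,z\rangle-U_e(z)$ when $s\in\partial U_e(z)$. Using this identity, and then (7) and (10), we obtain
$$\begin{aligned}
P_e(s'_e)-P_e(s_e)&=\langle s'_e-s_e,z'_e-z_e^\circ\rangle-\big[U_e(z'_e)-U_e(z_e)-\langle s_e,z'_e-z_e\rangle\big]\\
&\le\langle\alpha_e,u-x^\star\rangle+\sigma_e\langle\mu_e-\lambda_e^\circ,v-\xi_e\rangle-\sigma_e\langle\mu_e-\lambda_e,u-\xi_e\rangle\\
&=\langle\alpha_e+\sigma_e\lambda_e,u-x^\star\rangle+\sigma_e\langle\mu_e,v-u\rangle-\sigma_e\langle\lambda_e^\circ,v\rangle+\sigma_er_e.
\end{aligned}$$
Here $r_e=\langle\lambda_e^\circ,\xi_e\rangle+\langle\lambda_e,x^\star-\xi_e\rangle$ has the same value at both ends of $e$.

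Now sum over $e\ni i$. By (8) and the convexity of $\varphi_i-\frac\gamma k\omega$,
$$\sum_{e\ni i}\langle\alpha_e+\sigma_e\lambda_e,u-x^\star\rangle\le\varphi_i(x^\star)-\varphi_i(u)-\frac\gamma kD(x^\star,u),$$
$$\sum_{e\ni i}\sigma_e\langle\mu_e,v-u\rangle\le\varphi_i(u)-\varphi_i(v).$$
With $\pi_i=\sum_{e\ni i}\sigma_{ie}\lambda_e^\circ$, we conclude that
$$\varphi_i(v_i^t)-\varphi_i(x^\star)+\frac\gamma kD(x^\star,u_i^t)+\langle\pi_i,v_i^t\rangle\le\mathcal E_i(t), \tag{14}$$
where
$$\mathcal E_i(t)=\sum_{e\ni i}\big[P_e(s_e)-P_e(s_{ie}^t)+\sigma_{ie}r_e\big]$$
and $s_e,r_e$ take their values at time $t$.

In $\sum_i\mathcal E_i(t)$ the terms $r_e$ cancel. Let $s_e(l)$ be the state after round $l$. By step 4 and Jensen's inequality, edge $e$ contributes at most $\frac2K[P_e(s_e(l-1))-P_e(s_e(l))]$ to the integral over $J_l$. Telescoping gives
$$\int_0^1\sum_i\mathcal E_i(t)\,dt\le\frac2K\sum_eP_e(0). \tag{15}$$

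**Bounding the clone function.** Let $M(u)$ be the mean of $D(u,u_i^t)$ over $I_k$. It is nonnegative, differs from $\omega$ by an affine function, and is minimized over $\mathcal Y$ at $u_i(k)$. Hence $M(x^\star)\ge D(x^\star,u_i(k))$.

Average (14) over $I_k$, which has length $k/A_n$. Using the convexity of $\varphi_i$ and multiplying by $k$, we get
$$\begin{aligned}
&k\langle g_i(k),v_i(k)-x^\star\rangle+k\langle\pi_i,v_i(k)\rangle+\gamma D(v_i(k),u_i(k-1))\\
&\qquad\le\gamma\big[D(x^\star,u_i(k-1))-D(x^\star,u_i(k))\big]+A_n\int_{I_k}\mathcal E_i(t)\,dt.
\end{aligned} \tag{16}$$

Put $\delta_k=\|v_i(k)-u_i(k-1)\|$. Then $\|x_i(k)-y_i(k)\|=\theta_k\delta_k$, $A_k\theta_k=k$ and $A_k\theta_k^2\le2$. Smoothness and convexity of $h_i$ at $y_i(k)$ give
$$A_kh_i(x_i(k))\le A_{k-1}h_i(x_i(k-1))+kh_i(x^\star)+k\langle g_i(k),v_i(k)-x^\star\rangle+L\delta_k^2 .$$
Combine this with (16) and sum over $k$. Since $\sum_kkv_i(k)=A_nx_i(n)$,
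$$h_i(x_i(n))-h_i(x^\star)+\langle\pi_i,x_i(n)\rangle\le\frac{F_i}{A_n}+\int_0^1\mathcal E_i(t)\,dt, \tag{17}$$
where
$$F_i=\gamma D(x^\star,0)+\sum_{k=1}^n\big[L\delta_k^2-\gamma D(v_i(k),u_i(k-1))\big].$$

We claim that $F_i\le2LR_\omega^2n^{1-2/p}$. For $p=\infty$, this follows from $\delta_k\le2R=R_\omega$. For $p<\infty$, let $\eta=R_\omega n^{-1/p}$, so that $\gamma=L\eta^{2-p}$. Considering $\delta\le\eta$ and $\delta>\eta$ separately shows that $L\delta^2-\gamma\delta^p\le L\eta^2$ for all $\delta\ge0$. By (2), $F_i\le\gamma R_\omega^p+nL\eta^2$, which is the claimed bound.

Write $x_i=x_i(n)$. Average (17) over the nodes, and apply (13), (15) and $A_n\ge n^2/2$:
$$\frac1N\sum_ih_i(x_i)-f^\star+\frac1N\sum_{e=(i,j)}\Big[\langle\lambda_e^\circ,x_i-x_j\rangle-\frac{2\beta R}{K\Gamma_e}\|\lambda_e^\circ\|_*^2\Big]\le\frac{4LR_\omega^2}{n^{1+2/p}}+\frac{2\beta R}{KN}\sum_e\Gamma_e .$$
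The iterates do not depend on the vectors $\lambda_e^\circ$, so we may maximize over them. By (5), the maximum of the bracket is $N\rho c_e\|x_i-x_j\|^2$. Thus, for any $\rho>0$,
$$\Psi_\rho(x_1,\dots,x_N)-f^\star\le\frac{16\beta^2\rho R^2}{K^2}+\frac{4LR_\omega^2}{n^{1+2/p}}. \tag{18}$$

**From the clone function to the true error.** In any norm, Assumption 1(a) implies [2, Thm. 2.1.5]
$$\|\nabla f_i(x)-\nabla f_i(x^\star)\|_*^2\le2L\big[f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle\big].$$
For $x\in\mathcal Y$ we have $\langle\nabla f(x^\star),x-x^\star\rangle\ge0$. The average over $i$ of the right side is therefore at most $2L(f(x)-f^\star)$. With $\Delta=f(\hat x)-f^\star$ and $\Delta^+=f(\hat x^+)-f^\star$, it follows that
$$\frac1N\sum_i\|\nabla f_i(\hat x^+)-\nabla f_i(\hat x)\|_*^2\le4L(\Delta+\Delta^+).$$

Let $V=\sum_ec_e\|x_i-x_j\|^2$. We use convexity, (4) and $\sum_i(x_i-\hat x^+)=0$, followed by Cauchy–Schwarz and (3):
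$$\begin{aligned}
\Psi_\rho(x_1,\dots,x_N)&\ge f(\hat x^+)+\frac1N\sum_i\langle\nabla f_i(\hat x^+)-\nabla f_i(\hat x),x_i-\hat x^+\rangle+\rho V\\
&\ge f(\hat x^+)-2\kappa\sqrt{L(\Delta+\Delta^+)V}+\rho V\\
&\ge f(\hat x^+)-\frac{\kappa^2L}\rho(\Delta+\Delta^+).
\end{aligned}$$
For $\rho=8\kappa^2L$, this and (18) yield
$$\frac78\Delta^+\le\frac\Delta8+\frac{128\beta^2\kappa^2LR^2}{K^2}+\frac{4LR_\omega^2}{n^{1+2/p}},$$
which proves (a).

For (b), smoothness and the choice of $\hat x_0$ give
$$f(\hat x_0)\le f(0)+\langle\nabla f(0),x^\star\rangle+LR^2/2\le f^\star+LR^2/2.$$
Suppose that $f(\hat x_j)-f^\star\le2^{-j}LR^2$. Then (12) gives
$$f(\hat x_{j+1})-f^\star\le\Big(\frac17+\frac{147}{1024}+\frac5{32}\Big)2^{-j}LR^2\le2^{-j-1}LR^2 .$$
By induction, $\hat x_S$ is $\epsilon$-accurate.

It remains to count. We have $2^{S-1}<LR^2/\epsilon$, $p/(p+2)\in[\frac12,1]$ and $32/(1-2^{-1/2})<110$. Summing the geometric series gives
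$$\sum_jK_j\le110\beta\kappa\sqrt{LR^2/\epsilon}+S,\qquad\sum_jn_j\le110(LR_\omega^2/\epsilon)^{p/(p+2)}+S.$$
The initialization, the corrections (4) and the output averages add at most $(4S+2)\,\mathrm{Diam}$ rounds and $S+1$ gradients. ∎

*Remark 1.* The proof of (18) uses only that the $h_i$ are convex and $L$-smooth, with average $f$. If the $f_i$ are $G$-Lipschitz on $\mathcal Y$, a single stage with $h_i=f_i$ has $\Psi_\rho\ge f(\hat x^+)-G\kappa\sqrt V+\rho V$. Hence
$$f(\hat x^+)-f^\star\le\frac{\kappa^2G^2}{4\rho}+\frac{16\beta^2\rho R^2}{K^2}+\frac{4LR_\omega^2}{n^{1+2/p}} .$$
This is the counterpart of [1, Thm. 1(a)] in a general norm. With $\rho=\kappa^2G^2/\epsilon$, it gives $O(\beta\kappa GR/\epsilon+\mathrm{Diam})$ rounds. The correction (4) is what permits a penalty independent of $\epsilon$.

*Remark 2.* Let $\chi$ be the ratio of the largest to the smallest positive Laplacian eigenvalue. In the Euclidean norm, uniform weights satisfy (3) with $\kappa=\sqrt\chi$, because the average degree is at most $\lambda_{\max}$. Naor [24] proved that any finite family in $\ell_p$, $2<p<\infty$, has an $O(p)$-Lipschitz image in Hilbert space with the same sum of squared pairwise distances. Consequently, in $\ell_p$ one may also take $\kappa=O(\bar p\sqrt\chi)$.

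We turn to optimality. Guzmán and Nemirovski [4] show that a deterministic method making $T\le d$ first-order queries has worst-case error $\Omega(LR^2/(\bar p\,T^{1+2/p}))$ on the $\ell_p$ ball. Taking all $f_i$ equal shows that our gradient exponent is optimal on every fixed network. It also shows that, for $p>2$, no deterministic method with a bounded number of gradients per round can attain our round bound.

For rounds, we transfer the splitting argument of [25], [26] to an arbitrary norm.

**Theorem 2** Let $\mathcal G$ be a path on $N$ nodes, and let $\mathcal Y$ be the ball of radius $R$. Consider a deterministic algorithm with $K$ rounds, messages of any size, and at most $n$ evaluations of $(f_i,\nabla f_i)$ per node. Put $m=N(n+1)+K+2$, and suppose that a linear map $\Pi:\mathbb R^d\to\mathbb R^m$ satisfies
$$\tfrac12\|a\|_2\le\|\Pi^\top a\|_*\le\|a\|_2\qquad(a\in\mathbb R^m). \tag{19}$$
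Then there are costs satisfying Assumption 1(a) for which the output $x$ of every node has
$$f(x)-f^\star\ge\frac{LR^2}{48\,(2+3K/\mathrm{Diam})^2}.$$

By Dvoretzky's theorem, such a map exists for every norm once $d$ is large enough in terms of $m$. For $\ell_p$ with $p\ge2$, it suffices that $d\ge Cm$ for an absolute constant $C$ [27]. On paths in high dimension, the round bound in the first row of the table is therefore optimal up to the factor $\bar p$.

*Proof:* By (19), $\|\Pi x\|_2\le\|x\|$, and $\Pi\mathcal Y$ contains the Euclidean ball of radius $R/2$.

Call the first $\lceil N/3\rceil$ nodes the odd group and the last $\lceil N/3\rceil$ nodes the even group. Their distance $\delta$ is at least $\mathrm{Diam}/3$. Let $\ell=\lfloor K/\delta\rfloor+2$. For orthonormal vectors $a_1,\dots,a_\ell$, to be chosen below, put
$$w_0=\frac R{2\sqrt\ell},\qquad w_j(x)=\langle a_j,\Pi x\rangle,\qquad\psi_j=\frac L4(w_{j-1}-w_j)^2\quad(1\le j\le\ell).$$
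Nodes in the odd group have cost $\sum_{j\text{ odd}}\psi_j$, and nodes in the even group have cost $\sum_{j\text{ even}}\psi_j$. The remaining costs are zero.

These costs are convex and $L$-smooth, since the terms of each sum involve disjoint sets of the $a_j$. Some point of $\mathcal Y$ has $w_j=w_0$ for all $j$, so $f^\star=0$. If $w_\ell(x)=0$, then Cauchy–Schwarz gives
$$f(x)\ge\frac L{12}\cdot\frac{w_0^2}\ell=\frac{LR^2}{48\ell^2}. \tag{20}$$

We choose the $a_j$ while running the algorithm. Phase $j$ consists of the computations made when the number of completed rounds lies in $[(j-1)\delta,j\delta)$. There are $\ell-1$ phases. An oracle answer given to one group cannot affect the other group within the same phase, so we may process phase $j$ in the following order.

1. Answer the queries of the group whose parity differs from that of $j$, using only its terms of index at most $j-1$.
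2. Choose $a_j$ orthogonal to $a_1,\dots,a_{j-1}$ and to the images under $\Pi$ of all queries made so far.
3. Answer the queries of the other group, using only its terms of index at most $j$.

Finally, choose $a_\ell$ orthogonal to the earlier $a_j$ and to the images of all queries and outputs. The value of $m$ permits these choices.

Every term omitted from an answer involves only vectors chosen after that query. Its value and gradient therefore vanish at the query, and all answers agree with the final costs. Every output has $w_\ell=0$, so (20) completes the proof. ∎

## IV. EXAMPLE

We compare the guarantees on a box-constrained version of the classification problem in [1]. Let $\mathcal Y=[-1,1]^d$ and
$$f_i(x)=\frac1{N_s}\sum_{j=1}^{N_s}\log\big(1+e^{-b_{ij}\langle a_{ij},x\rangle}\big),\qquad b_{ij}\in\{-1,1\}.$$
Suppose that $\|a_{ij}\|_1\le1$ and that every feature vector has first coordinate $1/2$, which represents the intercept.

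In the $\ell_r$ norm, the radius is $d^{1/r}$. The second derivative at $0$ along the intercept shows that the smoothness constant is at least $1/16$. On a fixed network, optimal Euclidean methods therefore guarantee order $\sqrt{d/\epsilon}$ rounds when the solution has Euclidean norm of order $\sqrt d$. The method of [3] in $\ell_r$ guarantees order $(d^{2/r}/\epsilon)^{r/(r+2)}$. If $d\ge1/\epsilon$, all of these bounds are at least of order $1/\epsilon$.

In the $\ell_\infty$ norm, we may take $L=1/4$ and $R=1$. Theorem 1 gives $O(\mathrm{Diam}\,\ln(2d)/\sqrt\epsilon)$ rounds and $O(1/\epsilon)$ gradients per node. Here $\varphi_i$ is linear on the box and the potential is separable. Thus (6) splits into $d$ convex programs, each with one variable for the node and one for each incident link.

## V. CONCLUSION

For the constrained problem of [1], $O(1/\sqrt\epsilon)$ communication rounds suffice even in geometries where $O(1/\sqrt\epsilon)$ gradient evaluations do not. In the $\ell_p$ and Schatten-$p$ norms with $p\ge2$, one algorithm attains this round bound together with the centralized gradient bound, with at most a logarithmic dependence on the dimension.

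Two questions remain open. First, we do not know whether the factor $\beta$ is necessary. Second, our potential is explicit for the $\ell_p$ norms, but for the other norms it is defined by a variational formula. In those cases the theorem bounds communication and gradient evaluations, and an efficient implementation of the local step remains to be found.
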